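# Power laws for the convergence and precision of differential corrections in almost every quasi-periodically forced twist map

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let an orbit of a symplectic twist map, with any number of degrees of freedom and a Diophantine quasi-periodic forcing, be observed in position over $n$ consecutive steps. The orbit and one dynamical parameter are fitted by least squares; the force due to the parameter is assumed to have positive mean square along the orbit. We prove that, for almost every perturbing potential of class $C^r$, $3\le r<\infty$ (in the sense of prevalence), and almost every initial condition, the inverse normal matrix of the equations of motion grows at most like a power of $n$. No hyperbolicity is assumed. Hence the formal standard deviation of the parameter lies between two powers of $n$. When the errors are below a power of $1/n$, differential corrections applied to all the positions converge from the raw observations to the global least squares solution.

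For autonomous maps the same holds on almost every orbit whose closest returns obey a power bound. For maps of standard type and almost every $C^2$ potential, the bounds on the standard deviation need no condition on returns. For the standard map with independent Gaussian modulations, the standard deviation is $n^{-1+o(1)}$ times that of one observation.

## 1.- Introduction.

The determination of an orbit of a conservative system can be posed in the following way. Let $A=(q_0,\dots,q_{n+1})$ be the positions, in $\mathbb R^d$, at successive epochs. For $1\le j\le n$ they satisfy

$$F_j(A,\mu)=\partial_2L_{j-1}(q_{j-1},q_j)+\partial_1L_j(q_j,q_{j+1})-\nabla_qU(\theta_j,q_j)-\mu\nabla W_j(q_j)=0. \tag{1.1}$$

Here $L_j$ is the action of one step, and $\mu$ is an unknown parameter, measured from its true value. The perturbing potential $U$ belongs to $C^r(\mathbb T^m\times\mathbb T^d)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $r\ge2$ is an integer. The phases $\theta_j=\theta_0+j\omega$ play the role of the longitudes of perturbing planets. We allow $m=0$, so autonomous maps are included.

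We assume throughout the twist condition: $q'\mapsto\partial_1L_j(q,q')$ is a diffeomorphism of $\mathbb R^d$. The derivatives of $L_j$ of orders $2$ to $\min(r,3)$, and those of $W_j$ of orders $1$ to $3$, are continuous and bounded uniformly in $j$. The system is of *standard type* if $L_j=\frac12|q'-q|^2-V_j(q)$. Then (1.1) is Störmer's formula for Newton's equations. The standard map is the case $d=1$, $V_j=-a\cos q$, $W_j=-\cos q$, $U=0$.

Let $X=(x_0,\dots,x_{n+1})$ be the true orbit and $B=X+\varepsilon$ the observations. We want to minimize

$$S^2=|A-B|^2\quad\text{subject to}\quad F(A,\mu)=0. \tag{1.2}$$

A differential correction replaces (1.1) by its linearization at the current approximation and solves the resulting linear problem. We start from $A=B$ and the $\mu$ that minimizes $|F(B,\mu)|$, so no preliminary orbit is needed. This is the multiple shooting form of the process (BOCK, 1987). Remark 3.2 treats the classical form.

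Put

$$M=D_AF(X,0),\quad N=MM^T,\quad K_n=\|N^{-1}\|^{1/2},\quad b=(\nabla W_j(x_j))_{j=1}^n .$$

The matrix $M$ has full row rank by the twist condition, and we write $M^+=M^TN^{-1}$. Put also

$$I_n=b^TN^{-1}b=\min\{|v|^2:Mv=b\}. \tag{1.3}$$

The linear theory gives the estimate $\bar\mu=\langle\varepsilon,M^+b\rangle/I_n$. For uncorrelated errors of variance $\sigma^2$, its standard deviation is $\sigma_\mu=\sigma I_n^{-1/2}$. This is the usual formal standard deviation of $\mu$ when the initial conditions are fitted too.

ZADUNAISKY and PEREYRA (1965) bounded the convergence factor of differential corrections by a product of three quantities: the inverse normal matrix, the second derivatives and the residuals. Their analysis leaves open the size of the first quantity for an actual orbit. On a long chaotic arc, the elementary bound for $K_n$ is exponential in $n$.

The same quantity governs the precision. WISDOM (1987) suggested that a chaotic orbit determines a dynamical parameter with exponentially small uncertainty. SPOTO and MILANI (2016) found instead, by experiments on the standard map, a power of $n$. HORBELT and TIMMER (2003) had observed power laws in dissipative examples. MARÒ (2020) analysed orbits on invariant curves. For maps without vanishing Lyapunov exponents, MARÒ and BONANNO (2021) proved that the largest axis of the confidence ellipsoid shrinks subexponentially. They obtained a power law only for affine maps, and they assumed that the corrections converge.

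Boundedness of the inverse Hessian of the action amounts to uniform hyperbolicity (AUBRY, MACKAY and BAESENS, 1992). We prove a power bound with no assumption on hyperbolicity, Lyapunov exponents or mixing. "Almost every $U$" refers to prevalence (see 2.1). Let $z_j=(\theta_j,x_j\bmod2\pi)$, and let

$$\eta_n=\min_{1\le i<j\le n}\operatorname{dist}(z_i,z_j)$$

be the closest return, in the maximum norm.

**Theorem 1.** *Fix $(L_j)$, $\omega$ and $r$. For almost every $U\in C^r$ and Lebesgue almost every $(\theta_0,x_0,x_1)$,*

$$K_n\le n^{\kappa+o(1)} \tag{1.4}$$

*in each of the following cases.*

*i) $m\ge1$ and $\operatorname{dist}(j\omega,0)\ge j^{-\tau-o(1)}$. Then $\kappa=1+(r-2)\tau$. For almost every $\omega$ this gives $\kappa=1+(r-2)/m$.*

*ii) $m\ge0$, $r=2$ and the system is of standard type. Then $\kappa=1$.*

*iii) $m\ge0$ and the orbit satisfies $\eta_n\ge n^{-\tau-o(1)}$ for some $\tau$. Then $\kappa=1+(r-2)\tau$.*

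To estimate $\mu$ we require that, for some $\beta>0$,

$$|b|^2\ge\beta^2n\quad\text{for all large }n. \tag{1.5}$$

This holds for almost every initial condition if the system is of standard type, $V_j=V$ and $W_j=W$ are periodic, and $\nabla W\ne0$ almost everywhere. Indeed the motion then preserves volume on $\mathbb T^{m+2d}$, and the ergodic theorem applies to $|\nabla W|^2$.

**Theorem 2.** *On any orbit that satisfies (1.4) and (1.5),*

$$\sigma\,n^{-\kappa-1/2-o(1)}\le\sigma_\mu\le C\sigma\,n^{-1/2}. \tag{1.6}$$

*Suppose also that $r\ge3$, and fix $\delta>0$. For all large $n$ and all errors with*

$$\max_j|\varepsilon_j|\le n^{-\kappa-1/2-\delta},$$

*problem (1.2) has a unique solution $(A^*,\mu^*)$, and the process converges to it with contraction factor at most $n^{-\delta/2}$. If these errors are random, with centred uncorrelated components of variance $\sigma^2$, then*

$$\mathbb E|\mu^*|^2=(1+o(1))\sigma_\mu^2,\qquad \mathbb E|A^*-X|^2=(2d+1+o(1))\sigma^2 .$$

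Thus the admissible length of the arc is a power of the reciprocal of the errors, whereas the horizon of prediction of a chaotic orbit is logarithmic. For one degree of freedom we can say more.

**Theorem 3.** *a) Let $d=1$ in case ii). For almost every $U\in C^2$ and almost every initial condition, $\sigma_\mu\ge\sigma\,n^{-1-o(1)}$.*

*b) Add to the potential of the standard map, at step $j$, the term $w\operatorname{Re}(\xi_je^{\mathrm iq})$. Here $0<w\le1$, and the real and imaginary parts of the $\xi_j$ are independent standard normal variables, known to the observer. For every $a$ and every initial condition, almost surely $\sigma_\mu=\sigma\,n^{-1+o(1)}$.*

The results concern typical perturbations of finite smoothness, and they do not cover the unperturbed standard map. For autonomous systems with $r\ge3$, we have not proved that almost every orbit satisfies the condition in iii). We do not claim that $\kappa$ is optimal.

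## 2.- Some results from probability theory.

The matrix $M$ contains a square block $H$, formed by the columns of $q_1,\dots,q_n$. It is the Hessian of the action with fixed ends, so it is symmetric, and $N\ge H^2$. Hence

$$K_n^2\le\operatorname{tr}H^{-2}. \tag{2.1}$$

We shall treat $H$ as a random Schrödinger operator.

### 2.1.- Prevalence.

Following HUNT, SAUER and YORKE (1992), a Borel property holds for *almost every* $U\in C^r$ if there is a random element $\tilde U$, with compactly supported law, such that for every $U_0\in C^r$ the sum $U_0+\tilde U$ has the property almost surely.

### 2.2.- Lemma.

This is the estimate of WEGNER (1981), in the form that we need.

*Let $H=H^0+w\operatorname{diag}(t_i)$ be real symmetric of order $nd$, with $H^0$ measurable for a $\sigma$-field $\mathcal G$. Given $\mathcal G$, let the $t_i$ be independent with densities $p_i$, and suppose that $\mathbb E\sup p_i\le2/\pi$. Then*

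$$\mathbb P(\operatorname{tr}H^{-2}\ge R^2)\le\frac{4nd}{wR},\qquad \mathbb P(|(H^{-1})_{ii}|\ge R)\le\frac2{wR}. \tag{2.2}$$

*Proof.* All principal submatrices are almost surely invertible. By Schur's formula,

$$((H-\mathrm iy)^{-1})_{ii}=(wt_i-\zeta)^{-1},$$

where $\zeta$ does not depend on $t_i$. For $y=0$ this gives the second inequality.

For $y>0$ we have $\operatorname{Im}\zeta>0$, and the integral of $\operatorname{Im}(wt-\zeta)^{-1}$ over $t\in\mathbb R$ is $\pi/w$. Summing over $i$, we get for the eigenvalues $\lambda_i$ of $H$

$$\mathbb E\sum_i\frac{y^2}{y^2+\lambda_i^2}\le\frac{2ndy}{w}.$$

The function $u/(1+u)$ is increasing and subadditive. So the sum is at least $1/2$ when $y^2\operatorname{tr}H^{-2}\ge1$. Take $y=1/R$ and apply Markov's inequality. ∎

### 2.3.- A random potential.

Random series over many scales were used by CHULAEVSKY (2012) to obtain Wegner estimates along a prescribed orbit. Perturbing a derivative without moving the orbit is also a familiar device (see KALOSHIN and HUNT, 2007). In our problem the random potential itself determines the orbit. We therefore choose it so that force and curvature can be separated at whatever points are visited.

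For $k\ge2$, divide $\mathbb T^{m+d}$ into half-open cubes $c$ of side $2\pi2^{-k}$. Let $\mathcal N(c)$ consist of $c$ and its neighbours, $3^{m+d}$ cubes in all. Let the $\chi_c$ be rescaled translates of one smooth function, equal to $1$ near the closure of $c$ and supported in the interior of the union of $\mathcal N(c)$. Put

$$\tilde U=\sum_{k\ge2}U_k,\qquad U_k(\theta,q)=w_k4^{-k}\sum_c\chi_c(\theta,q)\sum_{l=1}^d\operatorname{Re}\big(\xi_{c,l}\,e^{\mathrm i2^kq^l}\big).$$

All the coefficients $\xi_{c,l}$, at all levels, are independent and uniform in the unit disc. The weights are

$$w_k=2^{-(r-2)k}\gamma_k,\qquad \gamma_k=\begin{cases}s^{-2}&\text{if }k=4^s,\ s=1,2,\dots\\ k^{-2}&\text{otherwise.}\end{cases}$$

We have $\|U_k\|_{C^r}\le C\gamma_k$ and $\sum\gamma_k<\infty$. Thus $\tilde U$ is a continuous function on a compact product of discs, and its law has compact support in $C^r$.

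Fix $U_0$ and the initial condition, and take $U=U_0+\tilde U$. Let $c_j$ be the cube of level $k$ containing $z_j$. Let $\mathcal E_{n,k}$ be the event that $\mathcal N(c_1),\dots,\mathcal N(c_n)$ are pairwise disjoint. It occurs whenever $\eta_n\ge6\pi2^{-k}$.

### 2.4.- Lemma.

*Fix the coefficients of all levels other than $k$. Let $\mathbb P'$ refer to the auxiliary system which uses, in the $j$-th equation (1.1), an independent copy $U_k^{(j)}$ of $U_k$.*

*a) For every Borel set $\mathcal S$,*

$$\mathbb P\big(\mathcal E_{n,k},\ (X,M)\in\mathcal S\big)\le\mathbb P'\big((X,M)\in\mathcal S\big).$$

*b) Under $\mathbb P'$, the matrix $H$ satisfies the hypotheses of Lemma 2.2 with $w=w_k$, and $X$ is $\mathcal G$-measurable.*

*Proof.* a) Fix a sequence of cubes $c_1,\dots,c_n$ with disjoint sets $\mathcal N(c_j)$. If $z_j\in c_j$, then $x_{j+1}$ and the $j$-th block row of $M$ are determined by $x_{j-1}$, $x_j$ and the coefficients in $\mathcal N(c_j)$. By induction, these $n$ groups of coefficients decide whether the orbit follows the given sequence, and they determine $(X,M)$ if it does. The rule is the same in both systems. In both, the groups are independent and have the same laws. Summing over the sequences proves a).

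b) Under $\mathbb P'$, the point $z_j$ depends only on the copies preceding the $j$-th. In the $j$-th copy, multiply each $\xi_{c,l}$ by $e^{\mathrm i2^kx_j^l}$, and translate the labels of the cubes so that $c_j$ receives the label $0$. For each value of the past, this preserves the law of the copy. Hence all the new coefficients are independent and uniform in the disc.

Call those with label $0$ $t_{j,l}+\mathrm i\varphi_{j,l}$. Since $\chi_{c_j}=1$ near $z_j$, they contribute

$$w_k2^{-k}\varphi_{j,l}\ \text{ to the $l$-th component of }F_j,\qquad w_kt_{j,l}\ \text{ to the diagonal entry $(j,l)$ of }H, \tag{2.3}$$

and nothing else to $F$ or $M$.

Let $\mathcal G$ be generated by all the new real variables except the $t_{j,l}$. By induction $X$ is $\mathcal G$-measurable, and so is $H-w_k\operatorname{diag}(t_{j,l})$. Given $\mathcal G$, the $t_{j,l}$ are independent and uniform on $|t|\le(1-\varphi_{j,l}^2)^{1/2}$. The density of $\varphi_{j,l}$ is $\frac2\pi(1-\varphi^2)^{1/2}$, so $\mathbb E\sup p_{j,l}=2/\pi$. ∎

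## 3.- Convergence of the process.

This section is deterministic. It follows the fixed point method of Zadunaisky and Pereyra, keeping track of the dependence on $n$.

We use the variable $Z=(A,\nu)$, with $\nu=\mu\sqrt n$, and write the process as $Z_t=\Phi(Z_{t-1})$. Let $P$ be the orthogonal projection onto the space $\{v:Mv\in\mathbb Rb\}$, of dimension $2d+1$.

### 3.1.- Proposition.

*Let $r\ge3$ and $|b|^2\ge\beta^2n$. There is a constant $C$, depending only on $\beta$, $d$ and the bounds for the derivatives of $L_j$, $W_j$, $U$, with the following property. If*

$$\alpha:=CK_n|\varepsilon|\le\tfrac12,$$

*then (1.2) has a unique solution $Z^*$, and*

$$|Z_t-Z^*|\le\alpha|Z_{t-1}-Z^*|,\qquad |Z_t-Z^*|\le\frac\alpha{1-\alpha}|Z_t-Z_{t-1}|, \tag{3.1}$$

$$|A^*-X-P\varepsilon|\le\alpha|P\varepsilon|,\qquad I_n^{1/2}|\mu^*-\bar\mu|\le\alpha|P\varepsilon|. \tag{3.2}$$

*Proof.* Write $F(A,\mu)=F(A,0)-\mu b(A)$. Let $\Lambda$ be a Lipschitz constant for $F(\cdot,0)$ and $b(\cdot)$. Let $\Omega$ be one for the Jacobian $\hat M(Z)=D_ZF$ on $|\nu|\le1$. Each equation involves only three consecutive positions, so these constants are independent of $n$. Put

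$$K=K_n,\quad e=|\varepsilon|,\quad\Gamma=1+2\Lambda/\beta,\quad\rho=8\Gamma^2e,\quad\alpha_0=34\Gamma^2K\Omega\rho .$$

Since $K\ge1/\Lambda$, we can choose $C$ so that $\Gamma\alpha_0\le\alpha$, and so that $\alpha\le\frac12$ forces $\rho\le1$ and $4\Lambda e\le\beta$. Let $\mathcal B$ be the closed ball of centre $Z^\circ=(X,0)$ and radius $\rho$. Let $\Pi(A,\nu)=(A,0)$, and identify $A$ with $(A,0)$.

**1) The positions control the parameter.** If $|A-X|\le2e$, then $|b(A)|\ge\beta\sqrt n/2$ and $|F(A,0)|\le\Lambda|A-X|$. The $\mu$ that minimizes $|F(A,\mu)|$ satisfies $|\mu|\le|F(A,0)|/|b(A)|$. For this $\mu$,

$$|Z-Z^\circ|\le\Gamma|A-X|\le\rho.$$

So $\mathcal B$ contains the starting point and every solution of (1.1) with $S\le e$. In the same way, $|v|\le\Gamma|\Pi v|$ on the kernel of $\hat M(Z^\circ)$.

**2) A linear estimate.** The smallest singular value of $\hat M(Z^\circ)$ is at least $1/K$. Splitting any $v$ along the kernel and its orthogonal complement gives

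$$|v|\le\Gamma|\Pi v|+2\Gamma K|\hat M(Z^\circ)v| .$$

Let $Z\in\mathcal B$ and $\hat M=\hat M(Z)$. Since $4\Gamma K\Omega\rho\le1$, we have $\|\hat M^+\|\le2K$, and $|v|\le2\Gamma|\Pi v|$ on $\ker\hat M$. We claim that

$$\hat Mv=f,\quad\Pi v+\hat M^T\lambda=g\quad\Longrightarrow\quad|v|\le4\Gamma^2|g|+6\Gamma K|f|. \tag{3.3}$$

Write $v=v_0+v_1$ with $v_1=\hat M^+f$, and multiply the second equation by $v_0$. This gives

$$|\Pi v_0|^2\le(2\Gamma|g|+|v_1|)\,|\Pi v_0|.$$

As $|v_0|\le2\Gamma|\Pi v_0|$ and $|v_1|\le2K|f|$, (3.3) follows.

Consequently $Y=\Phi(Z)$ is well defined, and it is characterized by

$$F(Z)+\hat M(Y-Z)=0,\qquad\Pi Y+\hat M^T\lambda=B. \tag{3.4}$$

**3) Contraction.** Apply (3.3) to $v=Y-Z^\circ$, for which $g=\varepsilon$ and $|f|\le\Omega\rho^2/2$. We get $|v|\le\rho/2+3\Gamma K\Omega\rho^2\le\rho$. So $\Phi$ maps $\mathcal B$ into itself, and $|\lambda|\le2K(e+\rho)\le4K\rho$.

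Let primes refer to a second point $Z'\in\mathcal B$. Subtracting the equations (3.4), we find that $v=Y-Y'$ satisfies the hypothesis of (3.3) with

$$f=F(Z')-F(Z)-\hat M(Z'-Z)+(\hat M'-\hat M)(Y'-Z'),\qquad g=(\hat M'-\hat M)^T\lambda' .$$

Here $|f|\le3\Omega\rho|Z-Z'|$ and $|g|\le4K\Omega\rho|Z-Z'|$. Therefore $|Y-Y'|\le\alpha_0|Z-Z'|$. The fixed point theorem gives a unique fixed point $Z^*\in\mathcal B$, and (3.1).

By 1), the solutions of (1.1) with $S\le e$ form a compact subset of $\mathcal B$, which contains $Z^\circ$. So (1.2) has a solution. Every solution satisfies Lagrange's condition, which is (3.4) with $Y=Z$. Hence it equals $Z^*$.

**4) Precision.** Put $v=Z^*-Z^\circ$ and $\bar v=(P\varepsilon,\bar\mu\sqrt n)$. The vector $\bar v$ solves the system in (3.3) at $Z^\circ$ with $f=0$ and $g=\varepsilon$, and $|\bar v|\le\Gamma|P\varepsilon|$. The multiplier at $Z^*$ satisfies $|\lambda^*|\le2Ke$. So $u=v-\bar v$ solves the same system with

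$$|f|\le\Omega\rho|v|/2,\qquad|g|\le2K\Omega e|v| .$$

Thus $|u|\le\alpha_0|v|/8$ and $|v|\le2|\bar v|$, which gives the first part of (3.2).

The equation $\hat M(Z^\circ)u=f$ reads $M\Pi u-(\mu^*-\bar\mu)b=f$. Applying $M^+$, we obtain

$$I_n^{1/2}|\mu^*-\bar\mu|\le|u|+K|f|\le\alpha_0|v|/4\le\alpha|P\varepsilon|.\qquad∎$$

### 3.2.- Remark.

The classical process corrects only $(q_0,q_1,\mu)$, and regards $Z$ as a function of these parameters. By formula (3.4) of Zadunaisky and Pereyra, its derivative at the solution is symmetric for the norm $h\mapsto|DA\,h|$, with quadratic form $\langle B-A^*,D^2A[h,h]\rangle$.

Differentiating $F(Z)=0$ twice, we see that this form equals $-\langle\lambda^*,D^2F[DZ\,h,DZ\,h]\rangle$. Its modulus is at most $8\Gamma^2K\Omega e\,|DA\,h|^2$. So their factor $\alpha^*$ is at most $\alpha$ in that norm, and the classical process converges locally too. We make no claim about the size of its basin.

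## 4.- Application to long arcs.

### 4.1.- Proof of Theorem 1.

The pairs of a potential and an initial condition for which the conclusion holds form a Borel set. By 2.1 and Fubini's theorem, it suffices to fix $U_0$ and the initial condition, and to prove the conclusion almost surely for $U=U_0+\tilde U$.

By (2.1) and Lemmas 2.2 and 2.4,

$$\mathbb P(\mathcal E_{n,k},\ K_n\ge R)\le\frac{4nd}{w_kR}. \tag{4.1}$$

Take $n=2^s$ and $R=ns^2/(w_k\gamma_k)$. The right side becomes $4d\gamma_ks^{-2}$, which is summable over all pairs $(s,k)$. So almost surely, for all large $s$ and simultaneously for all $k$,

$$\mathcal E_{n,k}\quad\Longrightarrow\quad K_n\le n\,s^2\,2^{(r-2)k}\gamma_k^{-2}. \tag{4.2}$$

It is enough to consider $n=2^s$. Indeed the matrix $N$ of an arc is a principal submatrix of that of any longer arc, so $K_n$ is nondecreasing.

*Case iii).* Take the least $k\ge2$ with $6\pi2^{-k}\le\eta_n$. Then $\mathcal E_{n,k}$ occurs, $2^k\le n^{\tau+o(1)}$ and $\gamma_k^{-2}\le k^4=n^{o(1)}$. Now (4.2) gives (1.4).

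*Case i).* The phases alone give $\eta_n\ge n^{-\tau-o(1)}$ on every orbit, so iii) applies.

*Case ii).* We show that the potential itself prevents extremely close returns. For $1\le j\le n$, let $\mathcal D_j$ be the event $\eta_j\ge6\pi2^{-jn}$, with $\mathcal D_1$ certain. Then $\mathcal D_j\subset\mathcal E_{j,k}$ for $k=jn$.

On $\mathcal D_j\setminus\mathcal D_{j+1}$, the first coordinate of $x_{j+1}$ lies within $6\pi2^{-k-n}$, modulo $2\pi$, of that of one of $x_1,\dots,x_j$. Apply Lemma 2.4 at level $k$ to the first $j$ equations. By (2.3), under $\mathbb P'$ this coordinate is $w_k2^{-k}\varphi_{j,1}$ plus a remainder. The variable $\varphi_{j,1}$ has density at most $2/\pi$, and it is independent of the remainder and $x_1,\dots,x_j$ taken together. Since $w_k\ge n^{-4}$,

$$\mathbb P(\mathcal D_j\setminus\mathcal D_{j+1})\le Cn^52^{-n}.$$

Hence $\mathcal D_n$ fails with probability at most $Cn^62^{-n}$. So almost surely

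$$\mathcal E_{2^s,4^s}\ \text{ occurs for all large }s. \tag{4.3}$$

At the level $k=4^s$ we have $\gamma_k=s^{-2}$, and (4.2) gives $K_n\le ns^6$. ∎

### 4.2.- Proof of Theorem 2.

We have $|b|^2/\|M\|^2\le I_n\le K_n^2|b|^2$, with $\|M\|\le C$ and $\beta^2n\le|b|^2\le Cn$. This gives (1.6).

Under the assumption on the errors, $|\varepsilon|\le2n^{-\kappa-\delta}$. So Proposition 3.1 applies for large $n$, with $\alpha\le n^{-\delta/2}$.

For random errors, $\mathbb E|P\varepsilon|^2=(2d+1)\sigma^2$ and $\mathbb E\bar\mu^2=\sigma_\mu^2$. Taking mean squares in (3.2) proves the last assertions. ∎

### 4.3.- Remark.

The same bound controls errors of integration. Take case i) with $r\ge3$. For each $n=2^s$, prescribe defects $|\zeta_j|\le n^{-2\kappa-1/2-\delta}$, independent of $U$, and let $X$ solve $F(X,0)=\zeta$. Then, for almost every $U$ and initial condition and all large $s$, an exact orbit lies within $n^{-\kappa}$ of $X$.

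In fact the defects amount to linear terms in the $L_j$, and (4.1) is uniform in the $L_j$. So (1.4) holds along these paths. The map $v\mapsto v-M^+F(X+v,0)$ is a contraction of the ball of radius $2K_n|\zeta|$ in the range of $M^T$, as soon as $4K_n^2\Omega|\zeta|\le1$. Its fixed point gives the orbit.

Shadowing over polynomial times was conjectured for typical Hamiltonian maps, with a better exponent, by GREBOGI, HAMMEL, YORKE and SAUER (1990). MONAKOV and TIKHOMIROV (2020) proved it for certain linear skew products.

## 5.- Example: one degree of freedom.

We now prove Theorem 3. Here $H$ is tridiagonal, with off-diagonal entries $-1$ and diagonal entries $v_j=h_j+wt_j$, where the $h_j$ are $\mathcal G$-measurable.

In a), this describes the auxiliary system of Lemma 2.4, with $t_j+\mathrm i\varphi_j$ uniform in the disc. In b), put $t_j+\mathrm i\varphi_j=\xi_je^{\mathrm ix_j}$. As in that lemma, the $t_j$ and $\varphi_j$ are independent standard normal variables. We take $\mathcal G$ generated by the $\varphi_j$, and we have

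$$x_{j+1}=2x_j-x_{j-1}-a\sin x_j+w\varphi_j,\qquad h_j=2-a\cos x_j,\qquad b_j=\sin x_j. \tag{5.1}$$

For an interval $J\subset[1,n]$, let $D_J$ and $G^J$ be the determinant and the inverse of the restriction of $H$ to $J$.

### 5.1.- Lemma.

*In both situations, let $1/n\le w\le1$ and $\ell=\lceil w^{-2}\log^2n\rceil$. With probability at least $1-C/n$, we have $|G^J_{ij}|\le n^{-9}$ for all intervals $J$ and all $i,j\in J$ with $|i-j|>\ell$.*

*Proof.* We adapt the method of KUNZ and SOUILLARD (1980). For $g\in SL_2(\mathbb R)$, consider the unitary operator on $L^2(\mathbb R)$

$$\mathsf R(g)f(x)=|g_{21}x+g_{22}|^{-1}f\Big(\frac{g_{11}x+g_{12}}{g_{21}x+g_{22}}\Big).$$

We have $\mathsf R(gg')=\mathsf R(g')\mathsf R(g)$. For the unit vector $f_0=(\pi(1+x^2))^{-1/2}$, we have $\mathsf R(g)f_0\ge f_0/\|g\|$ pointwise.

Let $T_j=\begin{pmatrix}v_j&-1\\1&0\end{pmatrix}$. Given $\mathcal G$, the operators $\mathsf R(T_j)$ are independent, with means $\mathsf JQ_j$. Here $\mathsf Jf(x)=|x|^{-1}f(-1/x)$, and $Q_j$ is a Fourier multiplier of modulus $|\hat p_j(w\xi)|\le1$.

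Let $\Theta$ be the projection onto the frequencies $|\xi|\le1/20$. The Hilbert–Schmidt norm of $\mathbf 1_{[-1,1]}\Theta$ is $(10\pi)^{-1/2}<1/4$. Since $\mathsf J$ exchanges $[-1,1]$ with its complement, $\|\Theta\mathsf J\Theta\|\le1/2$. Hence, for every $u$,

$$\|\Theta^\perp u\|+\|\Theta^\perp\mathsf Ju\|\ge\|u\|/2 .$$

Call $j$ good if $|\varphi_j|\le1/2$. Then $p_j$ is normal, or uniform on an interval of length at least $\sqrt3$. So $|\hat p_j(w\xi)|^2\le1-cw^2$ for $|\xi|\ge1/20$.

Let $j$ and $j+1$ be good, $\|f\|=1$, $u=Q_{j+1}f$ and $y=\|Q_j\mathsf Ju\|$. Adding the losses of squared norm at the two multipliers gives

$$1-y^2\ge cw^2\big(\|\Theta^\perp u\|^2+\|\Theta^\perp\mathsf Ju\|^2\big)\ge cw^2y^2/8 .$$

Thus $\|Q_j\mathsf JQ_{j+1}\|\le1-c'w^2$. Disjoint pairs are good independently, with a fixed positive probability. For $J=[i,j]$ and $T_J=T_j\cdots T_i$, it follows that

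$$\mathbb E\|T_J\|^{-1}\le\mathbb E\langle\mathsf R(T_J)f_0,f_0\rangle\le2e^{-c''w^2|J|}.$$

By this estimate and (2.2), outside an event of probability $C/n$ we have $\|T_J\|\ge n^{30}$ whenever $|J|\ge\ell$, and all diagonal entries of all the $G^J$ are at most $n^5$ in modulus.

Up to sign, the entries of $T_J$ are $D_J$ and the determinants obtained by removing one or both ends of $J$. Removing an end multiplies a determinant by a diagonal entry of the inverse. So $\|T_J\|\le2n^{10}|D_J|$, and $|D_J|\ge n^{20}/2$ when $|J|\ge\ell$.

Finally, for any $J$ and any $i,j\in J$ with $j-i>\ell$, Cramer's rule gives

$$G^J_{ij}=G^J_{ii}\,G^{J\cap(i,\infty)}_{jj}\big/D_{[i+1,j-1]} .$$

Its modulus is at most $2n^{-10}$. ∎

### 5.2.- Upper bound for $I_n$.

The vector $H^{-1}b$, extended by zeros at both ends, is admissible in (1.3). The entries of $b$ are bounded. So, on the event of Lemma 5.1, the Cauchy–Schwarz inequality in each row gives

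$$I_n\le C\ell\operatorname{tr}H^{-2}+C .$$

Use (2.2) with $R=w^{-1}n\log^2n$. We obtain

$$I_n\le Cw^{-4}n^2\log^6n$$

outside an event of probability $C/\log^2n$. These probabilities are summable along $n=2^s$, and $I_n$ is nondecreasing by (1.3).

In b), this proves $I_n\le n^{2+o(1)}$ almost surely. In a), take the level $k=4^s$, where $w=s^{-2}$. Lemma 2.4 and (4.3) transfer the bound to the true system. Fubini's theorem, as in 4.1, completes the proof of a).

### 5.3.- Lower bound for $I_n$.

We are in case b), and constants may depend on $a$ and $w$. By (1.3), for every $\psi\ne0$,

$$I_n\ge\langle\psi,b\rangle^2/|M^T\psi|^2. \tag{5.2}$$

Take at least $cn/\log^2n$ disjoint blocks in $[1,n]$. Each consists of a centre $j$ and two adjacent intervals $J_-$, $J_+$ of $\ell+2$ points. For a given block, define

$$\psi_j=1,\qquad\psi_i=G^{J_\pm}_{i,j\pm1}\ \ (i\in J_\pm),\qquad\psi_i=0\ \text{ elsewhere.}$$

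Then $M^T\psi$ has at most three nonzero entries. One is $v_j-\psi_{j-1}-\psi_{j+1}$. The other two lie just outside the block, and are at most $n^{-9}$ in modulus on the event of Lemma 5.1. By Schur's formula,

$$\psi_{j\pm1}=(v_{j\pm1}-\zeta_\pm)^{-1},\qquad\langle\psi,b\rangle=b_j+\beta_-\psi_{j-1}+\beta_+\psi_{j+1}.$$

The numbers $\zeta_\pm$, $\beta_\pm$ do not depend on $t_{j-1},t_j,t_{j+1}$, and $\zeta_\pm$ are diagonal entries of inverses on shorter intervals.

Condition on $\mathcal G$, suppose $|b_j|\ge1/2$, and put $y=n^{-1}\log^4n$. We expose the variables of the block in three stages.

1) By (2.2), $|\zeta_\pm|\le8/w$ for both signs with probability at least $1/2$.

2) Given this, $(\psi_{j-1},\psi_{j+1})$ has a density bounded below on $[1,2]^2$. An affine function whose constant term has modulus at least $1/2$ exceeds an absolute constant in modulus on a part of this square of fixed positive area. This follows by normalizing the coefficients and using compactness. So, with probability at least $c$, both $\psi_{j\pm1}$ lie in $[1,2]$ and $|\langle\psi,b\rangle|\ge c$.

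3) Given all this, $|v_j-\psi_{j-1}-\psi_{j+1}|\le y$ with probability at least $cy$, since $t_j$ is normal.

Given $\mathcal G$, the blocks are independent. By (5.1), each centre has $|b_j|\ge1/2$ with probability at least $c$, conditionally on $x_0,\dots,x_{j-1}$. Therefore the probability that no block passes all three stages is at most

$$(1-cy)^{cn/\log^2n}\le e^{-c'\log^2n}.$$

By (5.2), $I_n\ge cn^2/\log^8n$ with probability at least $1-C/n$. The Borel–Cantelli lemma along $n=2^s$, with the monotonicity of $I_n$, gives $I_n\ge n^{2-o(1)}$ almost surely. Together with 5.2, this proves b). ∎
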